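\documentclass[pra,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\BC}{\mathcal{B}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Which Response Functions Can an Entangled Quantum Sensor Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The response of an $n$-qubit sensor to a phase is a bounded trigonometric polynomial of degree $n$. This fact is the basis of inference-based quantum sensing. Here we solve the converse problem up to constant factors. We prove that every real trigonometric polynomial of degree $n$ bounded by one is exactly the response of an entangled sensor with $\OC(n^2)$ qubits, and that an explicit polynomial needs $\Omega(n^2)$ qubits. For uniform error $\delta$, the optimal number of qubits is $\Theta(n\min\{n,\log(1/\delta)\})$. With only $n$ qubits, the contrast at which every such polynomial can be produced is $\Theta(1/\log n)$. A single qubit that passes $n$ times through the field produces all of these polynomials exactly. Our results are therefore tight separations between sequential and entangled sensing of one noiseless phase, two strategies that have the same optimal Fisher information. In particular, there is a binary question about a phase that one qubit answers with certainty in $n$ passes, while every $n$-qubit entangled sensor is correct with probability at most $1/2+\OC(1/\log n)$. We also show that $\OC(n^2\log n)$ qubits exactly reproduce the full outcome distribution of any $n$-pass protocol, and that for two phases no finite number of qubits suffices.
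\end{abstract}

\maketitle

\textit{Introduction.} A quantum sensor is used through its response $R(\theta)$, the expected readout as a function of the parameter $\theta$ being measured~\cite{degen}. Huerta Alderete \textit{et al.}~\cite{huerta} showed that when $n$ qubits acquire a phase $\theta$, the response is a trigonometric polynomial of degree at most $n$. This holds for any probe, any measurement, and any noise before or after the encoding. A sensor can thus be calibrated from $2n+1$ known phases without a noise model~\cite{huerta,ijaz}. The same authors used the inferred polynomial to train a sensor toward a target response.

This raises the converse question: which polynomials are responses, and how many qubits do they take? The answer determines which targets such training can reach, and what a calibration curve certifies about a device. It also matters for protocols that design the response to fit a given decision or estimation task~\cite{rossi,sinanan,jia}.

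The question has a second meaning. By quantum signal processing, one qubit that passes $n$ times through the field can have any bounded polynomial of degree $n$ as its response~\cite{low,motlagh}. We are therefore asking how much entanglement is needed to replace sequential control. For a noiseless phase the two resources are equivalent under the usual figures of merit. They give the same Fisher information~\cite{glm}, the same optimal covariant estimation~\cite{vandam,cdp}, and the same error in discriminating two phases~\cite{acin,cdp}.

The equivalence is known not to be exact. Aloy \textit{et al.}~\cite{aloy}, who call bounded trigonometric polynomials rotation boxes, proved that all of them are $n$-qubit responses when $n\leq2$, and that some are not when $n\geq3$. Their game for $n=3$ has success probabilities $0.8536$ and $0.8828$. They also proved that approximation becomes possible as the system size tends to infinity. Bavaresco, Murao and Quintino~\cite{bavaresco} found sequential advantages in discriminating sets of unitaries with two or three uses. In the other direction, phase gates can be stored and retrieved with a nonzero failure probability~\cite{vidal,sedlak}, and sequential circuits can be made shallower by approximating or rescaling their output~\cite{jerbi,martyn}. We are not aware of an earlier unbounded separation for a single phase, or of any finite number of qubits that was known to give all responses of degree $n$ exactly.

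Here we determine the order of the gap in every regime. The results require no assumption on the probe or on the measurement.

\medskip

\textit{Results.} We use the setting of Ref.~\cite{huerta}. An \emph{$m$-qubit sensor} prepares a state $\rho$ of $m$ qubits and an arbitrary ancilla. Each of the $m$ qubits passes once through the gate $U_\theta=e^{-i\theta Z/2}$. A channel $\mathcal{D}$ is then applied and an observable $O$ with $\|O\|\leq1$ is measured. The response is
\begin{equation}\label{eq:response}
R(\theta)=\Tr\!\left[O\,\mathcal{D}\!\left(U_\theta^{\otimes m}\rho\,U_\theta^{\dagger\otimes m}\right)\right].
\end{equation}
Let $\QC_m$ be the set of these responses. Let $\BC_n$ be the set of real trigonometric polynomials of degree at most $n$ with $|R(\theta)|\leq1$ for all $\theta$. The theorem of Ref.~\cite{huerta} gives $\QC_n\subseteq\BC_n$.

An \emph{$n$-pass protocol} is any quantum circuit that uses $U_\theta$ at most $n$ times, with arbitrary operations and measurements in between. The responses of $n$-pass protocols form exactly the set $\BC_n$. This known fact is recalled in the Supplemental Material (SM), which also contains all proofs. Throughout, $c$ and $C$ denote positive absolute constants.

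Our main result is an exact converse with the optimal order of qubits.

\begin{theorem}\label{thm:exact}
Every $R\in\BC_n$ is exactly the response of a sensor with at most $Cn^2$ qubits. Conversely, the polynomial
\begin{equation}\label{eq:hard}
R_n(\theta)=\cos\!\left(n\arccos\left(\tfrac12\cos\theta\right)\right)\in\BC_n
\end{equation}
is not the response of any sensor with at most $cn^2$ qubits.
\end{theorem}

The lower bound has a simple cause. The function $R_n$ swings between $-1$ and $1$, and its fringes have $\Omega(n)$ different widths, all of order $1/n$. The overlap of two encoded states of a sensor depends only on the difference of the phases. It must therefore vanish at every one of these widths, and this many zeros so near the origin force a degree of order $n^2$.

The upper bound has two steps. We first show that a very crude imitation can be made exact: it suffices that each outcome has at most $2^{\OC(n)}$ times its target probability. This is a condition on the zeros of $1+R$ and $1-R$. We then run a tournament of zero-error tests between these two sets of zeros. Testing each pair separately is too costly. Instead, each zero is tested against well-separated groups of opposing zeros that lie no farther than it does from the set $\{R=0\}$. This takes $\OC(n)$ qubits per zero, however the zeros cluster.

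With fewer qubits one must give up contrast. We define the \emph{visibility}
\begin{equation}
v(n,m)=\max\{v\in[0,1]:\ v\,\BC_n\subseteq\QC_m\}.
\end{equation}
It is the largest contrast at which $m$ qubits can produce every shape of degree $n$. It vanishes for $m<n$ and equals one for $m\geq Cn^2$. The next theorem describes the transition.

\begin{theorem}\label{thm:vis}
For $n\leq m\leq2n$,
\begin{equation}
v(n,m)\in\Theta\!\left(\frac{1}{\log\left(2+\frac{n}{m-n+1}\right)}\right).
\end{equation}
For $2n\leq m\leq cn^2$,
\begin{equation}
e^{-Cm/n}\leq1-v(n,m)\leq2^{-\lfloor m/(2n)\rfloor}.
\end{equation}
\end{theorem}

Thus $v(n,n)\in\Theta(1/\log n)$, and adding $n^{0.99}$ qubits does not change this order. To prove that the logarithm is necessary, we construct $\Omega(\log n)$ linear functionals from the values of the response on a ternary tree of complex phases. For every sensor, their absolute values sum to $\OC(1)$. By Carleson's interpolation theorem~\cite{carleson}, some bounded polynomial makes each of them of order one. The bound for sensors is an estimate on Hankel Schur multipliers. Such multipliers also underlie Peller's logarithmic estimate for power-bounded operators~\cite{peller,pisier}, which is the analogue of our bound $v(n,n)\geq c/\log n$.

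The two theorems fix the cost of approximation.

\begin{corollary}\label{cor:approx}
For $0<\delta\leq1/2$, the least $m$ such that every $R\in\BC_n$ is within uniform distance $\delta$ of $\QC_m$ is in $\Theta(n\min\{n,\log(1/\delta)\})$.
\end{corollary}

They also have an operational meaning. In a \emph{phase decision problem}, a phase is drawn from a known distribution on a finite set. Each phase in the set has a known label $\pm1$, and the task is to output the label in one run.

\begin{corollary}\label{cor:game}
For every $n\geq2$ there is a phase decision problem that one qubit solves with certainty in $n$ passes, while every $n$-qubit sensor succeeds with probability at most $1/2+C/\log n$. Conversely, any such problem that is solvable with certainty in $n$ passes is solved by an $n$-qubit sensor with probability at least $1/2+c/\log n$.
\end{corollary}

So far we have considered one expectation value. One may instead ask a sensor to reproduce everything that an adaptive protocol outputs, such as its complete measurement record. This costs at most one more logarithmic factor.

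\begin{theorem}\label{thm:multi}
Let $n\geq2$. For every $n$-pass protocol with finitely many outcomes, there is a sensor with at most $Cn^2\log n$ qubits whose outcome distribution is exactly the same for all $\theta$.
\end{theorem}

The bound does not depend on the number of outcomes or on the memory of the protocol. Finally, exact replacement of sequential control is special to a single parameter.

\begin{theorem}\label{thm:two}
There is a two-outcome protocol with three uses each of $U_{\theta_1}$ and $U_{\theta_2}$ whose outcome distribution is not reproduced exactly by any sensor with finitely many qubits, each passing once through one of the two gates.
\end{theorem}

\medskip

\textit{Conclusions.} Boundedness and degree describe the responses of sequential protocols completely. For entangled sensors, the degree can understate the required size quadratically, and at equal size the contrast can vanish logarithmically. Both losses are the worst possible. They concern the global shape of the response, so they are consistent with the equality of Fisher informations. At any fixed accuracy, a constant-factor increase in the number of qubits is enough.

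We have not optimized the constants, which are large. For more than two outcomes, a factor $\log n$ remains between Theorem~\ref{thm:multi} and the lower bound of Theorem~\ref{thm:exact}. We also count only the qubits exposed to the field, and leave open the gate cost of the optimal sensors.

\clearpage
\onecolumngrid
\section*{Supplemental Material for ``Which Response Functions Can an Entangled Quantum Sensor Have?''}
\setcounter{theorem}{0}
\setcounter{corollary}{0}

Section~\ref{sm:frame} fixes notation and collects standard facts. Theorems~\ref{thm:exact} and~\ref{thm:vis} are proved in Sections~\ref{sm:exact} and~\ref{sm:vis}. The corollaries follow in Sections~\ref{sm:approx} and~\ref{sm:game}, and Theorems~\ref{thm:multi} and~\ref{thm:two} in Sections~\ref{sm:multi} and~\ref{sm:two}.

\section{Framework}\label{sm:frame}

We write $z=e^{i\theta}$ and regard functions of $\theta$ as functions on the unit circle $\TT$. Distances are Euclidean unless they are called angular. Up to a global phase, $U_\theta=\operatorname{diag}(1,z)$. Logarithms are natural, and the constants $c,C$ may change from line to line.

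\medskip
\textit{Normal form.} Purify the probe, split it according to the Hamming weight $j$ of the $m$ qubits, and compress $\mathcal{D}^\dagger(O)$ to the span of the components. This gives
\begin{equation}\label{eq:normal}
R(\theta)=\langle\psi(z)|O|\psi(z)\rangle,\qquad
|\psi(z)\rangle=\sum_{j=0}^m\psi_jz^j|j\rangle,\qquad \sum_j|\psi_j|^2=1,
\end{equation}
with a new Hermitian contraction $O$ on $\mathbb{C}^{m+1}$ (compare Theorem~1 of Ref.~\cite{aloy}). Conversely, every such function lies in $\QC_m$: take for $|j\rangle$ a basis state of weight $j$. The same normal form holds for the generators of Ref.~\cite{huerta} that are sums of $m$ commuting involutions, since their spectrum lies in $\{-m,-m+2,\ldots,m\}$. Our lower bounds therefore cover those encodings too.

By Eq.~\eqref{eq:normal}, $\QC_m$ is compact. It is symmetric under $R\mapsto-R$ and grows with $m$. It is convex, because an ancilla can record a random choice of sensor. Several sensors run side by side, followed by classical processing, form one sensor whose size is the sum of their sizes. For a fixed phase their outcomes are independent.

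\medskip
\textit{Families.} A \emph{family of degree $n$} is a finite collection $P=(P_x)$ of nonnegative trigonometric polynomials of degree at most $n$ with $\sum_xP_x=1$. Producing the response $R$ is the same as producing the outcome probabilities $P_0=(1-R)/2$ and $P_1=(1+R)/2$.

By the Fej\'er--Riesz theorem, each nonzero $P_x$ equals $|a_x|^2$ on $\TT$, where $a_x$ is a polynomial of degree at most $n$ whose roots $\alpha$ satisfy $0<|\alpha|\leq1$. The maximum principle gives
\begin{equation}\label{eq:growth}
\sum_x|a_x(w)|^2\leq\max\{1,|w|\}^{2n}\qquad(w\in\mathbb{C}).
\end{equation}
We write $\hat\alpha=\alpha/|\alpha|$. This is the point of $\TT$ nearest to $\alpha$, so
\begin{equation}\label{eq:proj}
|z-\hat\alpha|\leq2|z-\alpha|\qquad(z\in\TT).
\end{equation}
Roots and their projections are always counted with multiplicity, and coinciding ones are treated as distinct labelled points.

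We also use the Fej\'er kernel
\[
\Phi_L(t)=\sum_{|s|<L}\left(1-\frac{|s|}{L}\right)e^{ist}=\frac{\sin^2(Lt/2)}{L\sin^2(t/2)},
\]
which is nonnegative and has mean one.

\medskip
\textit{Sequential protocols.} After purification, the amplitudes of an $n$-pass protocol are polynomials in $z$ of degree at most $n$. Its outcome probabilities hence form a family of degree $n$.

Conversely, let $R\in\BC_n$. One qubit can prepare the state $a_0(z)|0\rangle+a_1(z)|1\rangle$ in $n$ passes, by the following standard argument~\cite{low,motlagh}. The coefficient of $z^n$ in $|a_0|^2+|a_1|^2=1$ vanishes, so the vector coefficients of $z^0$ and $z^n$ in this state are orthogonal. A fixed rotation makes them proportional to $|0\rangle$ and $|1\rangle$, respectively. The rotated state is $\operatorname{diag}(1,z)$ applied to a state of degree at most $n-1$, and induction applies.

\section{Proof of Theorem \ref{thm:exact}}\label{sm:exact}

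\begin{theorem}
Every $R\in\BC_n$ is exactly the response of a sensor with at most $Cn^2$ qubits. Conversely, the polynomial $R_n$ of Eq.~\eqref{eq:hard} is not the response of any sensor with at most $cn^2$ qubits.
\end{theorem}

\subsection{From domination to equality}

The first lemma is a form of probabilistic storage and retrieval~\cite{vidal,sedlak}.

\begin{lemma}\label{lem:herald}
For every family $P$ of degree $n$, there is a sensor with $2n-1$ qubits that outputs $x$ with probability $P_x/2$ and reports failure with probability $1/2$.
\end{lemma}

\begin{proof}
Write $a_x(z)=\sum_{j=0}^na_{x,j}z^j$. On vectors $\xi=(\xi_0,\ldots,\xi_{2n-1})$ define
\[
V\xi=\sum_x\sum_{l=0}^{n-1}\Big(\sum_{j=0}^na_{x,j}\,\xi_{l+j}\Big)|x,l\rangle .
\]
If $\xi$ is extended by zeros and $l$ runs over all integers, this map is an isometry, by Parseval's identity and $\sum_x|a_x|^2=1$. Hence $V$ is a contraction and can serve as a Kraus operator. Use the probe $\psi_j=1/\sqrt{2n}$. The amplitude of $|x,l\rangle$ is then $z^la_x(z)/\sqrt{2n}$, and summing over $l$ gives probability $P_x(z)/2$.
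\end{proof}

The next lemma removes the failure event by compensating for it, in the spirit of Bernoulli factories~\cite{keane,dale}.

\begin{lemma}\label{lem:dom}
Let $P$ be a family of degree $n$ and let $k\geq1$ be an integer. Suppose that an $m'$-qubit sensor has outcome probabilities satisfying $P'_x(z)\leq2^kP_x(z)$ for all $x$ and $z$. Then a sensor with at most $3m'+2n(k+1)$ qubits has outcome probabilities exactly $P$.
\end{lemma}

\begin{proof}
Run $k$ copies of the sensor of Lemma~\ref{lem:herald} beside the given sensor. Output the first successful result, or the result of the given sensor if all copies fail. This produces
\[
P^{(1)}=(1-2^{-k})P+2^{-k}P'\leq2P .
\]
Hence $P^{(2)}=2P-P^{(1)}$ is a family of degree $\max\{n,m'\}$. Add one sensor from Lemma~\ref{lem:herald} for $P^{(2)}$. Output its result if it succeeds, and the sample from $P^{(1)}$ otherwise. The output has distribution $(P^{(1)}+P^{(2)})/2=P$. The number of qubits is at most $m'+2nk+2\max\{n,m'\}$.
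\end{proof}

\subsection{Exclusion tests}

We next test one phase against a separated set, at a cost that is independent of the size of the set. Elimination by zero-error tests goes back to Ref.~\cite{acin}. Positive weights with prescribed Fourier zeros are used for a different purpose in Ref.~\cite{kozma}.

\begin{lemma}\label{lem:test}
Let $0<\Delta\leq2$, let $w\in\TT$, and let $\Lambda\subset\TT\setminus\{w\}$. Suppose that the points of $\Lambda\cup\{w\}$ have pairwise distances at least $\Delta$. Then there is a sensor with at most $88/\Delta$ qubits and two outcomes, ``delete $w$'' and ``delete all of $\Lambda$'', such that for every $\gamma\in\Lambda\cup\{w\}$ and every true phase $z$,
\begin{equation}\label{eq:test}
\Pr[\gamma\text{ is deleted}]\leq\left(\frac{88\,|z-\gamma|}{\Delta}\right)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By rotation, assume $w=1$. We first construct a nonzero polynomial with nonnegative coefficients that vanishes on $\Lambda$.

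Let $T$ consist of the arguments of $\Lambda$ in $(0,\pi-\Delta/2]$, together with their negatives. The set $T\cup\{0\}$ has angular separation at least $\Delta$. Put $M=\lceil9/\Delta\rceil$ and $f_L=\Phi_L/L$. Then $f_L(0)=1$, and $0\leq f_L(t)\leq\pi^2/(Lt)^2$ for $|t|\leq\pi$. For every $t\in T$ we get
\[
\sum_{t'\in T\setminus\{t\}}f_M(t-t')\leq2\sum_{j\geq1}\frac{\pi^2}{(M\Delta j)^2}=\frac{\pi^4}{3M^2\Delta^2}\leq\frac12,
\qquad\text{and likewise}\qquad
\sum_{t'\in T}f_{2M}(t')\leq\frac18 .
\]
By a Neumann series in $\ell^1$, the linear system $\sum_{t'\in T}b_{t'}f_M(t-t')=f_{2M}(t)$, $t\in T$, has a unique solution, and $\sum_t|b_t|\leq1/4$. The solution is real, and uniqueness gives $b_{-t}=b_t$. Hence
\[
g(\theta)=f_{2M}(\theta)-\sum_{t\in T}b_tf_M(\theta-t)
\]
vanishes on $T$ and has real Fourier coefficients. At a frequency $|s|<M$, the first term contributes more than $1/(4M)$, and the sum contributes at most $1/(4M)$ in absolute value. At higher frequencies only the first term contributes. So $z^{2M-1}g$ is a nonzero polynomial of degree $4M-2$ with nonnegative coefficients.

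The same construction handles the arguments in $[-\pi+\Delta/2,0)$. At most one point $\lambda\in\Lambda$ remains. It has angular distance less than $1$ from $-1$, so $(z-\lambda)(z-\bar\lambda)$ has nonnegative coefficients. Multiply these polynomials and normalize. We obtain $\kappa(z)=\sum_{j=0}^Dp_jz^j$ with $p_j\geq0$, $\kappa(1)=1$, $\kappa=0$ on $\Lambda$, and $D\leq8M\leq88/\Delta$.

Use the probe $\psi_j=\sqrt{p_j}$ and measure the projector onto $|\psi(1)\rangle$. It accepts with probability $|\kappa(z)|^2$. Delete $\Lambda$ if it accepts, and $w$ otherwise. The probability $p$ of deleting $\gamma$ has degree at most $D$, takes values in $[0,1]$, and vanishes at $\gamma$. Its derivative therefore vanishes there too. Bernstein's inequality applied to $p-1/2$ gives $|p''|\leq D^2/2$. Angular distance is at most $\pi/2$ times Euclidean distance, so Taylor's formula gives $p(z)\leq D^2|z-\gamma|^2$.
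\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:exact}]
Let $P_0,P_1$ be the outcome probabilities associated with $R\in\BC_n$. By Lemma~\ref{lem:dom}, it suffices to build a sensor with $\OC(n^2)$ qubits such that
\begin{equation}\label{eq:goal}
P'_x(z)\leq2^{\OC(n)}P_x(z)\qquad\text{for }x\in\{0,1\},\ z\in\TT .
\end{equation}
Let $S=\{s\in\TT:P_0(s)=P_1(s)=1/2\}$. If $S$ is empty, one $P_x$ exceeds $1/2$ everywhere, and the constant output $x$ satisfies Eq.~\eqref{eq:goal}. So assume that $S$ is nonempty, and let $d(z)$ be the distance from $z$ to $S$. If $P_x(z)<1/2\leq P_x(z')$, the shorter arc from $z$ to $z'$ meets $S$, and hence
\begin{equation}\label{eq:cross}
|z-z'|\geq\max\{d(z),d(z')\}.
\end{equation}

\medskip
\textit{Step 1: counting the relevant zeros.} Let $Z_x$ consist of the projections $\hat\alpha$ of those roots $\alpha$ of $a_x$ for which
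\[
P_x(\hat\alpha)<\tfrac12\qquad\text{and}\qquad1-|\alpha|\leq d(\hat\alpha).
\]
Fix $s\in S$ and $r>0$, and let $\nu$ be the number of roots of $a_x$ within distance $r$ of $s$. Apply Jensen's formula on the circle of radius $er$ about $s$. Since $|a_x(s)|=1/\sqrt2$, Eq.~\eqref{eq:growth} gives $\nu\leq enr+\log\sqrt2$. As $\nu$ is an integer, this implies $\nu\leq5nr$. If $\hat\alpha\in Z_x$ is within distance $r$ of $s$, then $d(\hat\alpha)\leq r$ and so $|\alpha-s|\leq2r$. Therefore
\begin{equation}\label{eq:count}
\#\{\gamma\in Z_x:|\gamma-s|\leq r\}\leq10nr\qquad(s\in S,\ r>0).
\end{equation}

\medskip
\textit{Step 2: these zeros control $P_x$.} Suppose that $P_x(z)<1/2$, and put
\[
d=d(z)>0,\qquad Z_x(z)=\{\gamma\in Z_x:|\gamma-z|\leq d/4\},\qquad
\Pi_x(z)=\prod_{\gamma\in Z_x(z)}\frac{|z-\gamma|^2}{d^2}.
\]
We claim that
\begin{equation}\label{eq:lowerP}
P_x(z)\geq\tfrac12\,81^{-n}\,\Pi_x(z).
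\end{equation}
Choose $s\in S$ with $|s-z|=d$. Then $2P_x(z)=\prod_\alpha|z-\alpha|^2/|s-\alpha|^2$, and $|s-\alpha|\leq|z-\alpha|+d$ for each root $\alpha$.

If $|z-\alpha|\geq d/8$, then $|z-\alpha|/|s-\alpha|\geq1/9$. If $|z-\alpha|<d/8$, then $|z-\hat\alpha|<d/4$ by Eq.~\eqref{eq:proj}. In this case $P_x(\hat\alpha)<1/2$ by Eq.~\eqref{eq:cross}, and $1-|\alpha|<d/8<d(\hat\alpha)$. Thus $\hat\alpha\in Z_x(z)$, and Eq.~\eqref{eq:proj} gives $|z-\alpha|/|s-\alpha|\geq|z-\hat\alpha|/(9d)$. Every factor of $\Pi_x(z)$ is at most one, so multiplying these estimates proves the claim.

\medskip
\textit{Step 3: the sensor.} For each $x$ and each $\gamma\in Z_x$, let
\[
Y(\gamma)=\{\gamma'\in Z_{1-x}:d(\gamma')\leq d(\gamma)\}.
\]
Fix $\gamma'\in Y(\gamma)$. The points within distance $d(\gamma)$ of $\gamma'$ all lie within $2d(\gamma)$ of one point of $S$. By Eq.~\eqref{eq:count}, at most $20n\,d(\gamma)$ of them belong to $Y(\gamma)$, including $\gamma'$ itself. Greedy colouring therefore splits $Y(\gamma)$ into at most $20n\,d(\gamma)$ nonempty classes, each with pairwise distances at least $d(\gamma)$. By Eq.~\eqref{eq:cross}, all these points are also at distance at least $d(\gamma)$ from $\gamma$.

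For each class $\Lambda$, run the test of Lemma~\ref{lem:test} with $w=\gamma$ and $\Delta=d(\gamma)$. The tests belonging to $\gamma$ use at most $20n\,d(\gamma)\cdot88/d(\gamma)=1760n$ qubits. In total there are at most $2n^2$ tests, and they use at most $3520n^2$ qubits. The tests have two properties:
\begin{enumerate}
\item[(a)] Every pair in $Z_0\times Z_1$ appears on opposite sides of some test.
\item[(b)] If a point $\gamma$ appears in a test with parameter $\Delta$, then $\Delta\geq d(\gamma)$, and all other points of that test are at distance at least $\Delta$ from $\gamma$.
\end{enumerate}

In addition, expose $2n^2$ qubits in the state $|+\rangle$, and measure half in the $X$ basis and half in the $Y$ basis. The two sample means estimate $\cos\theta$ and $\sin\theta$ and define a complex number $\zeta$. Let $\tilde z$ be a point of $\TT$ nearest to $\zeta$. Since $|\tilde z-z|\leq2|\zeta-z|$, Hoeffding's inequality gives
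\begin{equation}\label{eq:hoeff}
\Pr[|\tilde z-z|\geq t]\leq4e^{-n^2t^2/16}.
\end{equation}

A point \emph{survives} if no test deletes it. By (a), $Z_0$ and $Z_1$ cannot both contain a survivor. The sensor outputs $x$ if a point of $Z_{1-x}$ survives. If no point survives, it outputs an $x$ with $P_x(\tilde z)\geq1/2$.

\medskip
\textit{Step 4: domination.} Equation~\eqref{eq:goal} is trivial where $P_x(z)\geq1/2$. So fix $x$ and $z$ with $P_x(z)<1/2$. Use the notation of Step~2 and put $N=|Z_x(z)|$. Then $N\leq n$, and $N\leq13nd$ by Eq.~\eqref{eq:count}.

Each $\gamma\in Z_x(z)$ has $d(\gamma)\geq3d/4$, and two such points are at distance at most $d/2$. By (b), no test contains two points of $Z_x(z)$. By (b) and Eq.~\eqref{eq:test}, any given test deletes $\gamma\in Z_x(z)$ with probability at most $(118|z-\gamma|/d)^2$.

There are two ways to output $x$. In the first, some $\gamma'\in Z_{1-x}$ survives. For each $\gamma\in Z_x(z)$, fix a test that has $\gamma$ and $\gamma'$ on opposite sides. These tests are distinct, hence independent. If $\gamma'$ survives, each of them deletes its point $\gamma$. A union bound over $\gamma'$ shows that this case has probability at most
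\[
n\,118^{2n}\,\Pi_x(z).
\]

In the second case no point survives and $P_x(\tilde z)\geq1/2$. Each $\gamma\in Z_x(z)$ is then deleted by some test. There are at most $(2n^2)^N$ ways to assign these tests, and in each assignment they are distinct. Independently of the tests, Eq.~\eqref{eq:cross} requires $|\tilde z-z|\geq d$. By Eq.~\eqref{eq:hoeff}, this case has probability at most
\[
4\,(2n^2)^{13nd}\,e^{-(nd)^2/16}\,118^{2n}\,\Pi_x(z)\leq4\,e^{676\log^2(2n^2)}\,118^{2n}\,\Pi_x(z),
\]
where we maximized over the value of $nd$.

Together the two cases give $P'_x(z)\leq2^{\OC(n)}\Pi_x(z)$. With Eq.~\eqref{eq:lowerP}, this proves Eq.~\eqref{eq:goal}.
\end{proof}

\subsection{The lower bound}

The function $R_n$ is the $n$th Chebyshev polynomial evaluated at $\frac12\cos\theta$. It lies in $\BC_n$ and has degree exactly $n$, so it needs at least $n$ qubits. The second statement of Theorem~\ref{thm:exact} then follows from the next lemma, which rules out $\delta=0$.

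\begin{lemma}\label{lem:lower}
Let $n\leq m\leq n^2/2440$ and $0\leq\delta\leq1$. If $R\in\QC_m$ satisfies $|R(\theta)-R_n(\theta)|\leq\delta$ for all $\theta$, then $\delta\geq e^{-Cm/n}$.
\end{lemma}

\begin{proof}
On $J=[0.55\pi,0.6\pi]$ define $g(\phi)=\arccos(2\cos\phi)$, so that $R_n(g(\phi))=\cos n\phi$. We have
\[
g'(\phi)=\sqrt{1+\frac{3}{1-4\cos^2\phi}},
\]
and hence $0<g'\leq3$ and $g''\geq c>0$ on $J$.

For $j\pi/n\in J$ put $\theta_j=g(j\pi/n)$. Then $R_n(\theta_j)=(-1)^j$. The hypothesis forces $n\geq2440$, so there are at least $n/40$ gaps $\theta_{j+1}-\theta_j$. All of them lie in $(0,10/n]$, and each exceeds the preceding one by at least $c/n^2$. Set $L=\lceil60m/n\rceil\leq61m/n\leq n/40$. Choosing gaps with equally spaced indices gives $t_1,\ldots,t_L\in(0,10/n]$ with
\[
|t_j-t_l|\geq\frac{c_1|j-l|}{nL}
\]
for an absolute constant $c_1>0$.

Write $R$ in the form~\eqref{eq:normal}. The overlap of the states at $\theta$ and $\theta+t$ is $\kappa(t)=\sum_j|\psi_j|^2e^{ijt}$. The trace distance between pure states gives $|R(\theta+t)-R(\theta)|\leq2\sqrt{1-|\kappa(t)|^2}$. Across each gap, $R$ changes by at least $2(1-\delta)$. Therefore $|\kappa(t_j)|\leq\sqrt{2\delta}$ for all $j$.

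The function $f=\operatorname{Re}\kappa$ satisfies $f(0)=1$ and $|f^{(L)}|\leq m^L$. Lagrange interpolation at the points $t_j$, with its remainder term, yields
\[
1\leq\sqrt{2\delta}\,\sum_{j=1}^L\prod_{l\neq j}\frac{t_l}{|t_j-t_l|}+\frac{(10m/n)^L}{L!}.
\]
The last term is at most $(e/6)^L\leq1/2$. The sum is at most
\[
\sum_{j=1}^L\frac{(10L/c_1)^{L-1}}{(j-1)!\,(L-j)!}=\frac{(20L/c_1)^{L-1}}{(L-1)!}\leq C^L .
\]
Thus $\sqrt{2\delta}\geq C^{-L}/2$, and $L\leq61m/n$ gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:vis}}\label{sm:vis}

\begin{theorem}
For $n\leq m\leq2n$, we have $v(n,m)\in\Theta\big(1/\log(2+\frac{n}{m-n+1})\big)$. For $2n\leq m\leq cn^2$, we have $e^{-Cm/n}\leq1-v(n,m)\leq2^{-\lfloor m/(2n)\rfloor}$.
\end{theorem}

We prove the second statement first. Run $k=\lfloor m/(2n)\rfloor$ copies of the sensor of Lemma~\ref{lem:herald}, and output a uniformly random sign if all of them fail. The response is $(1-2^{-k})R$, which proves the upper bound on $1-v$. The lower bound is Lemma~\ref{lem:lower} applied to $vR_n$, with $\delta=1-v$.

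The next two subsections prove the first statement. In both, $r=m-n$.

\subsection{Achievable visibility}

Let $G\geq0$ be a trigonometric polynomial of degree at most $m$ and mean one. Then the convolution $G*R$ lies in $\QC_m$ for every $R\in\BC_n$. To see this, factor $G(t)=|\sum_j\psi_je^{ijt}|^2$ and use the observable
\[
O=\int_0^{2\pi}R(\phi)\,|e_\phi\rangle\langle e_\phi|\,\frac{d\phi}{2\pi},\qquad|e_\phi\rangle=\sum_{j=0}^me^{ij\phi}|j\rangle .
\]
This is a contraction, because $|e_\phi\rangle\langle e_\phi|$ averages to the identity.

Put $M=m+1$, $L_k=2^k(r+1)$ and $K=\lfloor\log_2(M/L_0)\rfloor$, so that $M/2<L_K\leq M$. Define
\[
W(t)=\sum_{k=0}^{K-1}\Phi_{L_k}(t)\cos\big((M-L_k)t\big)+\frac{M\Phi_M(t)-(M-L_K)\Phi_{M-L_K}(t)}{L_K},
\]
where the term with $\Phi_0$ is omitted if $L_K=M$. At a frequency $s$ with $u=M-|s|\geq0$, the $k$th summand has Fourier coefficient
\[
\frac12\left(1-\frac{|u-L_k|}{L_k}\right)_+=\min\left\{1,\frac{u}{L_k}\right\}-\min\left\{1,\frac{u}{L_{k+1}}\right\}.
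\]
The last term has coefficient $\min\{1,u/L_K\}$. The total telescopes to $\min\{1,u/L_0\}$, which equals one for $|s|\leq n$. Hence $W*R=R$.

The $k$th summand is half the difference of the two kernels $\Phi_{L_k}(t)[1\pm\cos((M-L_k)t)]$. These are nonnegative and have degree at most $m$. They have mean one because $M-L_k\geq L_k$. Thus $W$ is a real combination of kernels $G$ as above, with coefficients whose absolute values sum to at most $K+(2M-L_K)/L_K\leq K+3$. Since $\QC_m$ is convex and symmetric, $R/(K+3)\in\QC_m$. We conclude that
\[
v(n,m)\geq\frac{1}{3+\log_2\left(1+\frac{n}{m-n+1}\right)} .
\]

\subsection{The logarithm is necessary}

Put $h_k=10^{-k}/(r+1)$. For a word $u\in\{-1,0,1\}^k$ with $k\geq1$, define
\[
\lambda_u=\exp\Big(-h_k+i\sum_{p=1}^ku_ph_p\Big),\qquad\sigma(u)=(-1)^{\#\{p:\,u_p=-1\}} .
\]
For $R(\theta)=\sum_{|s|\leq m}\widehat R(s)e^{is\theta}$, define a polynomial $F_R$ and linear functionals $\ell_k$ by
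\[
F_R(w)=\sum_s\widehat R(s)\,w^{m-s},\qquad
\ell_k(R)=3^{-k}\sum_{u\in\{-1,0,1\}^k}\sigma(u)F_R(\lambda_u).
\]

\begin{lemma}\label{lem:witness}
Every $R\in\QC_m$ satisfies $\sum_{k\geq1}|\ell_k(R)|\leq500$.
\end{lemma}

\begin{proof}
In Eq.~\eqref{eq:normal} set $x_j=\overline{\psi_j}$, $y_l=\psi_{m-l}$ and $B_{jl}=O_{j,m-l}$. Then $x$ and $y$ are unit vectors, $\|B\|\leq1$, and $F_R(w)=\sum_{j,l}x_jB_{jl}y_lw^{j+l}$. Summing over words gives
\[
\ell_k(R)=\sum_{j,l}x_jB_{jl}\,\varphi_k(j+l)\,y_l,\qquad
\varphi_k(t)=e^{-h_kt}\prod_{p=1}^kq(h_pt),\qquad
q(t)=\frac{1+e^{it}-e^{-it}}{3}.
\]
Note that $|q(t)|\leq\sqrt5/3$ for all real $t$.

For a matrix $E$, let $\|E\|_S$ be its Schur multiplier norm, that is, the largest operator norm of the entrywise product of $E$ with a contraction. This norm is submultiplicative under entrywise products, and $\|(f_jg_l)\|_S\leq\max_j|f_j|\max_l|g_l|$.

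Split $\{0,\ldots,m\}$ into the blocks $I_0=\{j\leq1/h_0\}$ and $I_a=\{1/h_{a-1}<j\leq1/h_a\}$ for $a\geq1$. We bound each factor of $\varphi_k(j+l)$ on $I_a\times I_b$. By symmetry, assume $a\geq b$. Let $\eta=0.91$.

Each factor $q(h_p(j+l))$ has Schur norm at most one, being an average of three product matrices with unimodular entries. If $p>b$, then $h_pl\leq1/10$, and
\[
q(h_p(j+l))=q(h_pj)+\tfrac13e^{ih_pj}\big(e^{ih_pl}-1\big)-\tfrac13e^{-ih_pj}\big(e^{-ih_pl}-1\big).
\]
In that case its Schur norm is at most $\sqrt5/3+1/15\leq\eta^2$.

The factor $e^{-h_k(j+l)}$ also has Schur norm at most one. If $k<a$, then $h_kj>10^{a-k-1}\geq a-k$, and its Schur norm is at most $e^{-(a-k)}\leq\eta^{2(a-k)}$.

For $a\geq b$ we have $(k-b)_++(a-k)_+\geq\max\{|k-a|,|k-b|\}$. On $I_a\times I_b$ we therefore obtain
\[
\|(\varphi_k(j+l))\|_S\leq\eta^{2(k-b)_++2(a-k)_+}\leq\eta^{|k-a|+|k-b|}.
\]
Let $x^{(a)}$ and $y^{(b)}$ be the restrictions of $x$ and $y$ to the blocks. Then
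\[
|\ell_k(R)|\leq\Big(\sum_a\eta^{|k-a|}\|x^{(a)}\|\Big)\Big(\sum_b\eta^{|k-b|}\|y^{(b)}\|\Big).
\]
Now sum over $k$. The Cauchy--Schwarz inequality and Young's convolution inequality bound the result by $[(1+\eta)/(1-\eta)]^2<500$.
\end{proof}

To violate this inequality with a bounded polynomial, we use the following form of Carleson's theorem~\cite{carleson,garnett}.

\begin{lemma}[Carleson]\label{lem:carleson}
Let $(\lambda_u)$ be a sequence in the open unit disc. Suppose that
\begin{enumerate}
\item[(i)] $|\lambda_u-\lambda_{u'}|\geq c_0|1-\overline{\lambda_u}\lambda_{u'}|$ for all $u\neq u'$, where $c_0>0$;
\item[(ii)] $\sum_{u:\,|\lambda_u-\zeta|\leq t}(1-|\lambda_u|)\leq C_0t$ for all $\zeta\in\TT$ and $t>0$.
\end{enumerate}
Then for any bounded values $(b_u)$ there is an analytic function $f$ on the disc with $f(\lambda_u)=b_u$ and $\sup|f|\leq A_0\sup_u|b_u|$. The constant $A_0$ depends only on $c_0$ and $C_0$.
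\end{lemma}

Our points satisfy both conditions with absolute constants. All their arguments lie in $[-1/9,1/9]$, and all their moduli exceed $0.9$. A word of length $k$ has $h_k/2\leq1-|\lambda_u|\leq h_k$. Two words of length $k$ that first differ at position $p$ have arguments differing by at least $h_p-2\sum_{p'>p}h_{p'}\geq7h_k/9$. For words of different lengths, the values of $1-|\lambda_u|$ differ by a factor of at least five. In both cases $|\lambda_u-\lambda_{u'}|\geq c(1-|\lambda_u|)$. Condition (i) follows from $|1-\bar\lambda\lambda'|\leq|\lambda-\lambda'|+2(1-|\lambda|)$.

For (ii), let $a$ be the smallest length of a word in the sum. Then $h_a\leq2t$. The argument of each word in the sum is within $h_a/9$ of the argument of its prefix of length $a$. The arguments of these prefixes lie in an interval of length $\OC(t)$ and are separated by $7h_a/9$. So there are $\OC(t/h_a)$ prefixes. All extensions of one prefix contribute at most $\sum_{k\geq a}3^{k-a}h_k\leq2h_a$, which proves (ii).

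Since $|\lambda_u^{-r}|\leq e^{1/10}$, Lemma~\ref{lem:carleson} provides an analytic $f$ with
\[
f(\lambda_u)=\sigma(u)\lambda_u^{-r},\qquad\sup|f|\leq A,
\]
where $A\geq1$ is an absolute constant. We may assume that $n/(r+1)$ exceeds a large constant, since otherwise the bound $v\leq1$ suffices.

Put $N=\lfloor n/2\rfloor$ and let $g=(2\Phi_{2N}-\Phi_N)*f$ be the de la Vall\'ee Poussin mean of $f$. It is a polynomial of degree at most $n$ with $|g|\leq3A$ on the disc. Its Taylor coefficients agree with those of $f$ up to order $N$. The Schwarz lemma then gives $|f(w)-g(w)|\leq4A|w|^N$. Define
\[
R(\theta)=\frac{1}{3A}\operatorname{Re}\big[z^ng(1/z)\big]\in\BC_n .
\]
Let $g^*(w)=w^n\overline{g(1/\bar w)}$. This polynomial is also bounded by $3A$ on the disc, and $6AF_R(w)=w^rg(w)+w^mg^*(w)$. For a word of length $k$ it follows that
\[
|6AF_R(\lambda_u)-\sigma(u)|\leq7Ae^{-Nh_k}.
\]
Hence $|\ell_k(R)|\geq1/(12A)$ whenever $Nh_k\geq\log(14A)$. This holds for at least $\log_{10}(n/(r+1))-C$ values of $k\geq1$. If $vR\in\QC_m$, Lemma~\ref{lem:witness} gives
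\[
v\left(\log_{10}\frac{n}{r+1}-C\right)\leq6000A .
\]
This completes the proof of Theorem~\ref{thm:vis}.\hfill$\square$

\section{Proof of Corollary \ref{cor:approx}}\label{sm:approx}

\begin{corollary}
For $0<\delta\leq1/2$, the least $m$ such that every $R\in\BC_n$ is within uniform distance $\delta$ of $\QC_m$ is in $\Theta(n\min\{n,\log(1/\delta)\})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:exact} shows that $Cn^2$ qubits suffice. Repeating the sensor of Lemma~\ref{lem:herald} shows that $2n\lceil\log_2(1/\delta)\rceil$ qubits also suffice.

For the lower bound, a trigonometric polynomial within $1/2$ of $\cos n\theta$ has at least $2n$ sign changes, so $m\geq n$. By Lemma~\ref{lem:lower}, either $m>n^2/2440$ or $m\geq cn\log(1/\delta)$.
\end{proof}

\section{Proof of Corollary \ref{cor:game}}\label{sm:game}

\begin{corollary}
For every $n\geq2$ there is a phase decision problem that one qubit solves with certainty in $n$ passes, while every $n$-qubit sensor succeeds with probability at most $1/2+C/\log n$. Conversely, any such problem that is solvable with certainty in $n$ passes is solved by an $n$-qubit sensor with probability at least $1/2+c/\log n$.
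\end{corollary}

\begin{proof}
Let $v=v(n,n)$, so that $2v\,\BC_n\not\subseteq\QC_n$. The set $\QC_n$ is compact, convex and symmetric. Hence there is a real linear functional $\ell$ on the real trigonometric polynomials of degree at most $n$ with $\max_{\BC_n}\ell=1$ and $\max_{\QC_n}\ell\leq2v$.

The unit ball dual to $\BC_n$ is the convex hull of the functionals $R\mapsto\pm R(\theta)$. We can therefore write $\ell(R)=\sum_jp_js_jR(\theta_j)$, with a finite probability distribution $(p_j)$ and signs $s_j$. A maximizer $R^*\in\BC_n$ of $\ell$ must satisfy $R^*(\theta_j)=s_j$ whenever $p_j>0$.

Draw $\theta_j$ with probability $p_j$ and give it the label $s_j$. A strategy whose output has mean $R(\theta)$ succeeds with probability $(1+\ell(R))/2$. The single-qubit protocol for $R^*$ always succeeds, while an $n$-qubit sensor succeeds with probability at most $1/2+v$.

Conversely, if $R^*\in\BC_n$ solves a problem with certainty, then $vR^*\in\QC_n$ succeeds with probability $(1+v)/2$. Both claims now follow from Theorem~\ref{thm:vis}.
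\end{proof}

\section{Proof of Theorem \ref{thm:multi}}\label{sm:multi}

\begin{theorem}
Let $n\geq2$. For every $n$-pass protocol with finitely many outcomes, there is a sensor with at most $Cn^2\log n$ qubits whose outcome distribution is exactly the same for all $\theta$.
\end{theorem}

\begin{proof}
We prove the statement for every family $P$ of degree $n$. Discard the outcomes with $P_x=0$. The weights $b_x\geq0$ with $\sum_xb_xP_x=1$ form a bounded polytope that contains the all-ones vector. This polytope is defined by $2n+1$ linear equations, so each vertex has at most $2n+1$ nonzero entries. Sensors can be mixed at no cost. We may therefore assume that $P$ has at most $2n+1$ outcomes.

Choose $x_0$ with $\max P_{x_0}\geq1/(2n+1)$, and let $Z$ consist of the projections of all roots of $a_{x_0}$. All roots lie in the closed unit disc, so for every $x$,
\begin{equation}\label{eq:lead}
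P_x(z)\geq4^{-n}(\max P_x)\prod_{a_x(\alpha)=0}|z-\alpha|^2 .
\end{equation}
With Eq.~\eqref{eq:proj}, this gives
\begin{equation}\label{eq:x0}
P_{x_0}(z)\geq2^{-\OC(n)}\prod_{\gamma\in Z}|z-\gamma|^2 .
\end{equation}

For each $\gamma\in Z$ we now select an outcome whose roots stay away from $\gamma$. Draw $x$ with probability $P_x(\gamma)$, and let $\nu_x(t)$ be the number of roots of $a_x$ within distance $t$ of $\gamma$. Jensen's formula, concavity of the logarithm and Eq.~\eqref{eq:growth} give
\[
\mathbb{E}\,\nu_x(t)\leq\int_0^{2\pi}\mathbb{E}\log\frac{|a_x(\gamma+et\,e^{i\phi})|}{|a_x(\gamma)|}\,\frac{d\phi}{2\pi}
\leq\frac12\max_{|w-\gamma|=et}\log\sum_x|a_x(w)|^2\leq ent .
\]
Thus, with probability more than $3/4$, no root lies within $1/(12n)$ of $\gamma$. The expected sum of $1/|\beta-\gamma|$ over the roots $\beta$ beyond that distance is at most
\[
\frac n2+\int_{1/(12n)}^2\frac{ent}{t^2}\,dt\in\OC(n\log n).
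\]
Also, $P_x(\gamma)\geq1/(8n+4)$ with probability at least $3/4$. By Markov's inequality and a union bound, there is an outcome $x(\gamma)$, with roots $\beta$, such that
\[
P_{x(\gamma)}(\gamma)\geq\frac1{8n+4},\qquad|\beta-\gamma|\geq\frac1{12n}\ \text{ for all }\beta,\qquad\sum_\beta\frac1{|\beta-\gamma|}\leq Cn\log n .
\]
Let $Y(\gamma)$ consist of the projections $\hat\beta$ of those roots with $1-|\beta|\leq|\beta-\gamma|/2$. They satisfy $|\hat\beta-\gamma|\geq|\beta-\gamma|/2\geq1/(24n)$. Every other root is at distance at least $1/(24n)$ from $\TT$. Equations~\eqref{eq:lead} and~\eqref{eq:proj} then give
\begin{equation}\label{eq:xg}
P_{x(\gamma)}(z)\geq2^{-\OC(n\log n)}\prod_{\gamma'\in Y(\gamma)}|z-\gamma'|^2 .
\end{equation}

For each $\gamma\in Z$ and each $\gamma'\in Y(\gamma)$, run the test of Lemma~\ref{lem:test} with $w=\gamma$, $\Lambda=\{\gamma'\}$ and $\Delta=|\gamma-\gamma'|$. This uses $\OC(n\log n)$ qubits for each $\gamma$, and $\OC(n^2\log n)$ in total. If some $\gamma\in Z$ survives all of its own tests, output $x(\gamma)$ for the first such $\gamma$. Otherwise output $x_0$. By independence and Eqs.~\eqref{eq:test}, \eqref{eq:x0} and~\eqref{eq:xg},
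\begin{align*}
\Pr[\gamma\text{ survives}]&\leq\prod_{\gamma'\in Y(\gamma)}\big(Cn|z-\gamma'|\big)^2\leq2^{\OC(n\log n)}P_{x(\gamma)}(z),\\
\Pr[\text{no }\gamma\in Z\text{ survives}]&\leq\prod_{\gamma\in Z}n\big(Cn|z-\gamma|\big)^2\leq2^{\OC(n\log n)}P_{x_0}(z).
\end{align*}
Each output arises from at most $n+1$ of these events, so $P'_x\leq2^{\OC(n\log n)}P_x$ for every $x$. Lemma~\ref{lem:dom} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{sm:two}

\begin{theorem}
There is a two-outcome protocol with three uses each of $U_{\theta_1}$ and $U_{\theta_2}$ whose outcome distribution is not reproduced exactly by any sensor with finitely many qubits, each passing once through one of the two gates.
\end{theorem}

\begin{proof}
One use of each gate, together with two Hadamard gates, implements $V=e^{-i\theta_1Z/2}e^{-i\theta_2X/2}$. Its eigenvalues are $e^{\pm i\phi}$, where $\cos\phi=\cos(\theta_1/2)\cos(\theta_2/2)$. Apply $V^3$ to one half of a Bell pair and project onto the initial state. The acceptance probability is $\cos^2(3\phi)$. It equals zero on the curve $\Gamma_0=\{\cos\phi=\sqrt3/2\}$ and one on the curve $\Gamma_1=\{\cos\phi=1/2\}$.

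Suppose that a sensor reproduces this probability. After purification, the overlap of its states at $\boldsymbol\theta$ and $\boldsymbol\theta'$ is a trigonometric polynomial $\kappa(\boldsymbol\theta-\boldsymbol\theta')$ in two variables, with $\kappa(0)=1$. Perfectly distinguishable states are orthogonal, so $\kappa$ vanishes on the difference set $\Gamma_0-\Gamma_1$.

The curve $\Gamma_0$ is smooth with a vertical tangent at $(\pi/3,0)$, and $\Gamma_1$ is smooth with a horizontal tangent at $(0,2\pi/3)$. By the inverse function theorem, $\Gamma_0-\Gamma_1$ contains an open set. Hence $\kappa$ vanishes identically, which contradicts $\kappa(0)=1$.
\end{proof}

\end{document}
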